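\documentclass[a4paper,10pt]{scrartcl}
\usepackage[utf8]{inputenc}
\usepackage{amsthm,amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\newcommand{\tw}{\operatorname{tw}}
\newcommand{\In}{\operatorname{In}}
\newcommand{\Out}{\operatorname{Out}}

\title{A Subexponential Compilation Dichotomy for Hereditary Twin-Closed Classes of Incidence Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine which classes of incidence graphs allow compiling CNF formulas into circuits in decomposable negation normal form (DNNF) of size $2^{n^{o(1)}}$, among all classes of bipartite graphs that are closed under deleting vertices and adding twins. Clause length is unrestricted, and either side of a graph may serve as the variables. The answer depends only on the 3-CNF formulas in the class:
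\begin{itemize}
\item if these have treewidth $n^{o(1)}$, then \emph{all} formulas in the class can be compiled into decision-DNNF, and their models counted, in time $2^{n^{o(1)}}$, without a given decomposition;
\item otherwise, for some $\varepsilon>0$, infinitely many formulas in the class need DNNF size $2^{n^{\varepsilon}}$.
\end{itemize}
Both statements are unconditional. Under a non-uniform hardness hypothesis for SAT, the same criterion decides whether SAT and \#SAT can be solved in time $2^{n^{o(1)}}$ on the class. We also prove a quantitative upper bound for individual formulas and give examples on which it is nearly attained.
\end{abstract}

\section{Introduction}

The purpose of knowledge compilation is to turn a CNF formula into a representation on which later queries are cheap. Circuits in decomposable negation normal form (DNNF)~\cite{Darwiche} are a standard target, and the subclass of decision-DNNF describes the runs of search-based model counters~\cite{HuangDarwiche}. In general these circuits have exponential size. One therefore looks for restrictions on the incidence graph of a formula that guarantee a small circuit.

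Several such restrictions are known. Incidence treewidth $k$ gives size $2^{O(k)}n$, while cliquewidth $k$, which allows dense graphs, gives size $n^{O(k)}$~\cite{BCMS15}. Mengel~\cite{Mengel} proved that the exponent has to grow with $k$ already for modular treewidth and neighborhood diversity. He traced this to a feature shared by the usual dense width measures: they tolerate the addition of twins, that is, of vertices that copy the neighborhood of another vertex. He closed by observing that it is unclear why many long clauses should in themselves make compilation hard.

Results of this kind treat one width measure at a time. They do not tell us how far structural compilation can be pushed by measures that have not been invented yet. Here we answer this question at the subexponential scale, for all hereditary graph classes that tolerate twins. The only obstacle is the obvious one. Either the class contains arbitrarily large 3-CNF formulas whose treewidth is polynomial in their size, and then it is hard. Or it does not, and then all its formulas can be compiled in time $2^{n^{o(1)}}$, however dense they are and however long their clauses. One algorithm works for all easy classes. Under a hardness hypothesis, no other method solves even SAT in this time on any further class of this kind.

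Long clauses nevertheless have a price. Suppose that treewidth is polylogarithmic in every induced subgraph of the incidence graph in which one side has logarithmic degrees. We show that the worst-case DNNF size of such formulas is $\exp(2^{(\log n)^{1/2+o(1)}})$. This is subexponential, but far from quasi-polynomial.

\paragraph{Related work.}
Structural conditions that make SAT or its counting and optimization versions tractable include bounded mim-width~\cite{STV}, $\beta$-acyclicity~\cite{Capelli}, bounded point-width~\cite{CRZ} and bounded nest-set width~\cite{Lanzinger}, in some cases with a decomposition as part of the input. These are sufficient conditions for polynomial time. Characterizations are known for constraint satisfaction of bounded arity~\cite{Grohe}, for constraints that list their satisfying tuples~\cite{Marx}, and for the DNNF size of monotone CNF of bounded arity and degree~\cite{ACMS}. None of them covers long clauses. Dabrowski et al.~\cite{DLMMPZ} give a dichotomy for SAT on finitely defined classes closed under self-intersection, in which the easy classes have bounded cliquewidth.

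The closest work in terms of technique is that of Chudnovsky, Codsi, Fischer and Lokshtanov~\cite{CCFL}. They show that graphs of bounded clique number that exclude a fixed wall and a fixed biclique as induced minors have subpolynomial treewidth. The idea of forming distance layers from many almost disjoint separators and recursing into a small layer appears there, as does the thinning argument in our Lemma~\ref{lem:select}. Our graphs may contain huge bicliques and have linear treewidth, so we have to produce decision trees instead of separators. Moreover, our excluded structures grow with $n$, so each step may lose only a polynomial factor. Branching to make separators almost disjoint goes back to Gartland and Lokshtanov~\cite{GL}. For the duality between fractional separators and flows, and for sampling paths from a flow, see~\cite{Marx,CEL}.

\section{Preliminaries}

Logarithms are binary, and $[m]=\{1,\dots,m\}$. A class of graphs is \emph{hereditary} if it is closed under deleting vertices. It is \emph{twin-closed} if it is closed under adding a vertex with the same open neighborhood as an existing one. For a vertex set $S$, we write $N(S)$ for the set of its neighbors outside $S$.

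We write $\tw$ for treewidth and use the following standard facts. Treewidth does not increase under taking minors. A graph of treewidth $k$ on $m$ vertices has at most $km$ edges and is $(k+1)$-colorable. For $g\ge2$, the $g\times g$ grid has treewidth $g$. The largest order of a bramble in a graph of treewidth $k$ is $k+1$~\cite{ST}. A family of graphs \emph{has treewidth $n^{o(1)}$} if, for every $\delta>0$, all but finitely many of its members $H$ satisfy $\tw(H)\le|V(H)|^\delta$.

A CNF formula consists of a set of variables and a multiset of clauses over them. No clause contains a variable twice. Its \emph{incidence graph} joins every clause to its variables. We measure formulas by the number $n$ of vertices of this graph. A formula is \emph{in} a class $\mathcal G$ if its incidence graph is. Note that $\mathcal G$ sees neither the signs of the literals nor which side consists of the variables.

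We call a bipartite graph \emph{$c$-narrow} if it has a bipartition in which all vertices of one side have degree at most $c$. So the $3$-narrow graphs are the incidence graphs of 3-CNF formulas. We let $\tw_c(G)$ be the largest treewidth of a $c$-narrow induced subgraph of $G$.

A \emph{DNNF} is a circuit over literals and constants with $\land$- and $\lor$-gates in which the subcircuits feeding into an $\land$-gate have pairwise disjoint sets of variables. It is a \emph{decision-DNNF} if every $\lor$-gate has the form $(x\land D_1)\lor(\neg x\land D_0)$. The models of a decision-DNNF can be counted in polynomial time. Fixing variables and projecting to a subset of the variables do not increase the size of a DNNF~\cite{Darwiche}. Requiring exactly $w$ ones among a given set of variables increases it by a factor polynomial in the number of variables: make the circuit smooth and binary, and replace each gate by one copy for every possible count.

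\section{Main Results and Preparation of the Proofs}

Our main result is the following dichotomy. Only its last sentence needs an assumption, namely this one.
\begin{quote}
\textbf{Hypothesis ($*$).} There is a $\gamma>0$ such that, for all large enough $g$, every Boolean circuit deciding the satisfiability of CNF formulas with at most $g$ variables and at most $g$ clauses has size at least $2^{g^\gamma}$.
\end{quote}

\begin{theorem}\label{thm:main}
Let $\mathcal G$ be a hereditary twin-closed class of bipartite graphs.
\begin{itemize}
\item[(a)] If the $3$-narrow graphs in $\mathcal G$ have treewidth $n^{o(1)}$, then every CNF formula in $\mathcal G$ can be compiled into a decision-DNNF in time $2^{n^{o(1)}}$.
\item[(b)] Otherwise there are an $\varepsilon>0$ and infinitely many formulas in $\mathcal G$ whose smallest DNNF has size at least $2^{n^\varepsilon}$. In this case, assuming $(*)$, the satisfiability of formulas in $\mathcal G$ cannot be decided in time $2^{n^{o(1)}}$.
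\end{itemize}
\end{theorem}

Part (a) does not use twins, and its algorithm does not depend on $\mathcal G$. The same algorithm has the following guarantee on individual formulas.

\begin{theorem}\label{thm:upper}
Let $F$ be a CNF formula whose incidence graph $G$ has $n\ge4$ vertices, and let $k=\tw_{8\lceil\log n\rceil}(G)$. Given only $F$, one can compute an equivalent decision-DNNF in time
\[\exp\Big(2^{O\left(\sqrt{\log n\,\cdot\,\log(k+\log n)}\right)}\Big).\]
\end{theorem}

For polylogarithmic $k$, the square root is optimal up to a factor $O(\sqrt{\log\log n})$.

\begin{theorem}\label{thm:tight}
There are infinitely many CNF formulas whose incidence graphs satisfy $\tw_c(G)=O(c\log n)$ for all $c\ge1$ and whose smallest DNNF has size $\exp(2^{\Omega(\sqrt{\log n})})$.
\end{theorem}

We use three results as black boxes. The first is the source of hardness in~\cite{Mengel}. It combines a bound on multi-partition rectangle covers~\cite{DHJSS} with the connection between such covers and DNNF~\cite{BCMS16}.

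\begin{theorem}[\cite{DHJSS,BCMS16}]\label{thm:codes}
For every $m$ there is a binary linear code with an $m\times32m$ parity-check matrix such that every DNNF for its characteristic function has size $2^{\Omega(m)}$.
\end{theorem}

\begin{theorem}[\cite{ChuzhoyTan}]\label{thm:grid}
Every graph of treewidth $k$ has a $g\times g$ grid minor with $g=\Omega(k^{1/10})$.
\end{theorem}

\begin{theorem}[{\cite[Lemma 4]{Korhonen}}]\label{thm:korhonen}
For every $\Delta$, every graph of maximum degree at most $\Delta$ and large enough treewidth $k$ has an induced subgraph of maximum degree at most $3$ and treewidth at least $\sqrt k$.
\end{theorem}

\section{Splitting Formulas by Decision Trees}\label{sct:upper}

Throughout this section, $n$, $b$ and $q$ are positive integers with
\begin{equation}\label{eq:q}
q\ge\max\{64,\ 8b,\ \log n+2\}\qquad\text{and}\qquad q^b\ge n,
\end{equation}
and we set $s:=2^{\lceil\sqrt{\log n\log q}\,\rceil}$. All constants hidden in $O$-notation are absolute. A formula is \emph{admissible} if its incidence graph $G$ has at most $n$ vertices and
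\begin{itemize}
\item[(H1)] every induced subgraph of $G$ in which all clauses have degree at most $8b$ has treewidth at most $q$, and
\item[(H2)] every induced subgraph of $G$ in which all variables have degree at most $3$ has treewidth at most $q$.
\end{itemize}
We fix an admissible formula $F$ and show that a small decision tree breaks it into parts of half the size.

Let $\rho$ be a partial assignment. A clause is \emph{alive} at $\rho$ if $\rho$ does not satisfy it. The graph $P_\rho$ has all variables as vertices. Two variables are adjacent if both are unassigned and they occur in a common alive clause. A \emph{$\rho$-path} is a path in $P_\rho$ with at least one edge. Extending $\rho$ can only remove edges of $P_\rho$.

A clause \emph{meets} a set or path $Q$ of variables if it contains one of them, and $\Gamma(Q)$ is the set of clauses of $F$ that meet $Q$. A \emph{$\rho$-weighting} $y$ gives the alive clauses nonnegative weights of sum at most $1$, and all other clauses weight $0$. For distinct variables $u,v$ in a set $X$, let
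\[d_{\rho,X,y}(u,v):=\min\{y(\Gamma(Q)) \mid Q\text{ is a $\rho$-path in $X$ from $u$ to $v$}\},\]
where the value is $1$ if there is no such path. With value $0$ on the diagonal, this is a pseudometric on $X$ bounded by $1$. The minimum may be restricted to induced paths.

A \emph{decision tree from $\rho$} starts at $\rho$ and queries an unassigned variable at every inner node. We identify its nodes with the resulting extensions of $\rho$. At each inner node one of the two outgoing edges is \emph{marked}. The \emph{cost} of the tree is the largest number of marked edges on a branch; this is a form of the rank of~\cite{EH}. A tree of cost $a$ has at most $(n+1)^a$ leaves, since a leaf is determined by the depths of the marked edges leading to it. When trees are attached to the leaves of a tree, costs at most add up.

\subsection{Using the treewidth bounds}

We first turn (H1) into a statement on random paths.

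\begin{lemma}\label{lem:sample}
Fix a partial assignment $\rho$.
\begin{itemize}
\item[(i)] Suppose that each of at most $t$ independent experiments yields a $\rho$-path or nothing, and that in each experiment every alive clause meets the outcome with probability at most $1/(tq)$. Then, with probability at least $1-1/q$, no alive clause meets more than $b$ of the outcomes.
\item[(ii)] Let $\mathcal Q$ be a list of induced $\rho$-paths such that every alive clause meets at most $4b$ of them. Let $J$ be the graph on $\mathcal Q$ in which two entries are adjacent if some alive clause meets both. Then $\tw(J)<q^2$.
\end{itemize}
\end{lemma}
\begin{proof}
For (i), a given clause meets $b+1$ outcomes with probability at most $\binom t{b+1}(tq)^{-b-1}\le q^{-b-1}\le1/(qn)$. Now take a union bound.

For (ii), let $\hat Q$ consist of the variables of $Q$ and the alive clauses meeting $Q$. This set is connected in $G$. Let $H$ be the subgraph of $G$ induced by the union of the sets $\hat Q$. An alive clause contains at most two variables of an induced $\rho$-path. So the clauses of $H$ have degree at most $8b$, and $\tw(H)\le q$ by (H1). Every vertex of $H$ lies in at most $4b$ of the sets $\hat Q$; for a variable, this holds because it occurs in an alive clause. In an optimal tree decomposition of $H$, replace every vertex by the paths $Q$ for which $\hat Q$ contains it. The result is a tree decomposition of $J$ with bags of size at most $4b(q+1)\le q^2$.
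\end{proof}

Next, (H2) lets us round a fractional packing of clauses to a set of clauses that are disjoint on a given set of variables.

\begin{lemma}\label{lem:select}
Let $S$ be a set of variables, and let $Y$ be a nonnegative weight function on the clauses with $Y(\Gamma(v))\le q$ for all $v\in S$. Then there is a random set $U\subseteq\Gamma(S)$ such that no variable of $S$ occurs in two clauses of $U$, and every $C\in\Gamma(S)$ satisfies
\[\frac{Y(C)}{2q^4}\le\Pr[C\in U]\le\frac{Y(C)}{q^4}.\]
\end{lemma}
\begin{proof}
Choose each $C\in\Gamma(S)$ independently with probability $Y(C)/q\le1$. Discard a chosen clause if one of its variables in $S$ occurs in at least $q$ other chosen clauses. The probabilities at any variable of $S$ sum to at most $1$. So, given that $C$ is chosen, it is discarded with probability at most $n/q!\le1/2$. Let $U_0$ be the set of remaining clauses. Every variable of $S$ occurs in at most $q$ of them.

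Join two clauses of $U_0$ if they share a variable of $S$, and fix such a variable as the \emph{witness} of the edge. Consider a subgraph of this graph with $m$ vertices and $e$ edges. Keep each of its $m$ clauses independently with probability $1/q$. Say that an edge survives if the kept clauses containing its witness are exactly its two ends. This has probability at least $q^{-2}(1-1/q)^{q-2}\ge1/(3q^2)$. The kept clauses and the witnesses of the surviving edges induce in $G$ a subdivision of the graph of surviving edges, in which all variables have degree $2$. By (H2), the number of surviving edges is at most $q$ times the number of kept clauses. Taking expectations gives $e\le3q^2m$.

Hence the graph on $U_0$ is $6q^2$-degenerate and has a proper coloring with $q^3$ colors. Let $U$ be a uniformly random one of the $q^3$ color classes.
\end{proof}

\subsection{Spreading the weightings}

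We will add up many weightings, and we need the sum to be small around every variable. Branching achieves this, no matter how the weightings are chosen.

\begin{lemma}\label{lem:rounds}
Let $X$ be a nonempty set of variables, $T$ a positive integer and $\rho_0$ a partial assignment. Suppose that a $\rho$-weighting $y_\rho$ is given for every extension $\rho$ of $\rho_0$. Then there is a decision tree from $\rho_0$ of cost at most $5qT^2$ with the following property. For every leaf $\rho$ there are $\rho_0\subseteq\rho_1\subseteq\dots\subseteq\rho_T=\rho$ such that $Y:=\sum_{i=1}^Ty_{\rho_i}$ satisfies
\begin{equation}\label{eq:load}
Y(\Gamma(v))\le q\qquad\text{for all $v\in X$ unassigned in $\rho$.}
\end{equation}
\end{lemma}
\begin{proof}
Give every variable of $X$ mass $1$. We proceed in $T$ rounds. Each round increases the total mass by at most $|X|/T$, so it never exceeds $2|X|$.

In round $i$, call an alive clause \emph{heavy} if its unassigned variables in $X$ have mass at least $|X|/T$. As long as there are heavy clauses, averaging gives an unassigned variable that occurs in at least a $1/(2T)$ fraction of them. One of its values satisfies at least a $1/(4T)$ fraction of the heavy clauses. We query the variable and mark the edge for this value. No clause becomes heavy while we do this. Thus a branch uses at most $4T\ln n+1\le5qT$ marked edges before it reaches an assignment $\rho_i$ without heavy clauses.

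To end the round, multiply the mass of every unassigned $v\in X$ by $1+y_{\rho_i}(\Gamma(v))$. As no clause is heavy, the total mass grows by at most $\sum_Cy_{\rho_i}(C)\,|X|/T\le|X|/T$.

We have $1+z\ge2^z$ for $z\in[0,1]$. So a variable $v\in X$ that is unassigned at the end has mass at least $2^{Y(\Gamma(v))}$. Therefore $Y(\Gamma(v))\le\log(2n)\le q$.
\end{proof}

\subsection{Cutting thin channels}

A \emph{channel} is a triple $(X,A,B)$, where $X$ is a set of variables and $A,B\subseteq X$ are disjoint. A \emph{crossing} at $\rho$ is a $\rho$-path in $X$ from $A$ to $B$. For a positive integer $K$, the channel is \emph{$K$-thin at $\rho_0$} if every extension $\rho$ of $\rho_0$ has a $\rho$-weighting $y$ with $y(\Gamma(Q))\ge1/K$ for all crossings $Q$ at $\rho$.

\begin{lemma}\label{lem:thick}
If a channel is not $tq^3$-thin at $\rho_0$, then at some extension of $\rho_0$ it has $t$ induced crossings such that no alive clause meets two of them.
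\end{lemma}
\begin{proof}
Take an extension without a suitable weighting. By the minimax theorem, there is a distribution on induced crossings that every alive clause meets with probability less than $1/(tq^3)$. Draw $tq^2$ crossings independently. By Lemma~\ref{lem:sample}, for some outcome the graph $J$ has treewidth less than $q^2$. It is then $q^2$-colorable and has an independent set of size $t$.
\end{proof}

The next lemma is the core of the proof. It shrinks a channel by the factor $s$, while the thinness deteriorates by a factor that does not depend on $s$.

\begin{lemma}\label{lem:window}
Let $(X,A,B)$ be a channel, $K$ a positive integer and $T=q^6sK$. Let $\rho_1\subseteq\dots\subseteq\rho_T=\rho$, and let $y_i$ be a $\rho_i$-weighting for each $i$. Suppose that $Y=\sum_iy_i$ satisfies \eqref{eq:load} and that $A$ and $B$ have distance at least $T/K$ in $d=\sum_id_{\rho_i,X,y_i}$.

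Then there is a channel $(X',A',B')$ with $|X'|\le|X|/s$ that is $q^5K$-thin at $\rho$, such that every crossing of $(X,A,B)$ at $\rho$ has a subpath crossing $(X',A',B')$.
\end{lemma}
\begin{proof}
We may assume $A\ne\emptyset$. Let $h(v):=d(v,A)$. Every $\rho$-path $Q$ in $X$ is also a $\rho_i$-path for all $i$. So its ends $u,v$ satisfy
\begin{equation}\label{eq:lip}
|h(u)-h(v)|\le d(u,v)\le Y(\Gamma(Q)).
\end{equation}
In particular, by \eqref{eq:load}, $h$ changes by at most $2q$ along an edge of $P_\rho[X]$.

Let $w:=T/(4sK)=q^6/4$. For $j\in[2s]$, define the $j$-th \emph{window} $(X_j,A_j,B_j)$ by
\begin{align*}
X_j&:=\{v\in X\mid(2j-1)w\le h(v)\le2jw\},\\
A_j&:=\{v\in X_j\mid h(v)\le(2j-1)w+2q\},\qquad B_j:=\{v\in X_j\mid h(v)\ge2jw-2q\}.
\end{align*}
Different windows are disjoint and have no edge of $P_\rho$ between them. Along a crossing of $(X,A,B)$, the function $h$ goes from $0$ to at least $4sw$. So the crossing has a subpath crossing window $j$: end at the first vertex with $h\ge2jw-2q$, and start at the last earlier vertex with $h\le(2j-1)w+2q$. By \eqref{eq:lip}, every crossing $Q$ of a window satisfies
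\begin{equation}\label{eq:long}
Y(\Gamma(Q))\ge w-4q\ge w/2.
\end{equation}

Choose $s$ windows with at most $|X|/s$ variables each. We claim that one of them is $q^5K$-thin at $\rho$. Suppose not, and put $t:=q^2K$. For every chosen window, Lemma~\ref{lem:thick} gives an extension of $\rho$ and $t$ crossings at this extension. The extensions need not be compatible, since we only use them to find a subgraph of $G$. Let $\mathcal Q$ be the set of these $st$ paths, and let $S$ be the set of their variables. All variables of $S$ are unassigned in $\rho$.

For every edge of a path in $\mathcal Q$, pick a clause that contains its ends and is alive at the respective extension. This clause contains no other variable of $S$. Within its window, this holds because the paths are induced and no alive clause meets two of them. For the other windows, it holds because the clause is alive at $\rho$ and windows are non-adjacent in $P_\rho$. Consequently, $S$ and the picked clauses induce in $G$ a disjoint union $\Lambda$ of $st$ paths.

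Let $U$ be the random set that Lemma~\ref{lem:select} gives for $S$ and $Y$. Let $I$ be the number of pairs $(C,Q)\in U\times\mathcal Q$ in which $C$ meets $Q$. In the subgraph induced by $\Lambda$ and $U$, all variables have degree at most $3$. By (H2) it has treewidth at most $q$. Contract each path of $\Lambda$ to a vertex. Each counted pair with $C\notin\Lambda$ gives its own edge of the resulting minor, and each clause in $\Lambda$ is in at most one pair. Hence $I\le q(|U|+st)$. We have $\mathbb E|U|\le T/q^4$ and $st=T/q^4$, so
\[\mathbb E I\le 2T/q^3.\]
On the other hand, \eqref{eq:long} and $q\ge64$ give
\[\mathbb E I\ge st\cdot\frac w2\cdot\frac1{2q^4}=\frac T{16q^2}\ge\frac{4T}{q^3}.\]
This is a contradiction.
\end{proof}

\begin{lemma}\label{lem:cut}
If $(X,A,B)$ is $K$-thin at $\rho_0$ and $|X|\le s^m$, then there is a decision tree from $\rho_0$ of cost at most $5q^{13}s^2K^2\sum_{i=0}^{m-1}q^{10i}$ such that the channel has no crossing at any leaf.
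\end{lemma}
\begin{proof}
We use induction on $m$. If $|X|\le1$, there is no crossing. Otherwise, apply Lemma~\ref{lem:rounds} with $T=q^6sK$ to the weightings that witness thinness. This costs at most $5q^{13}s^2K^2$. At every leaf, $A$ and $B$ have distance at least $1/K$ in each of the $T$ pseudometrics. So Lemma~\ref{lem:window} yields a $q^5K$-thin channel with at most $s^{m-1}$ variables. We remove its crossings by induction, and this removes those of $(X,A,B)$ as well.
\end{proof}

\subsection{Finding a balanced cut}

It remains to find a channel whose two ends are large.

\begin{lemma}\label{lem:far}
Let $V$ be the set of all variables and $N=|V|$. Every $\rho$ has a $\rho$-weighting $y$ such that the average of $d_{\rho,V,y}$ over $V\times V$ is at least $q^{-6}-1/N$.
\end{lemma}
\begin{proof}
Consider the following zero-sum game. The maximizer chooses a $\rho$-weighting $y$. The minimizer chooses, for every pair $(u,v)\in V\times V$, either an induced $\rho$-path $Q$ from $u$ to $v$ or failure. For $u=v$ only failure is available. The pair pays $y(\Gamma(Q))$ in the first case and $1$ in the second. The payoff is the average over all pairs. It suffices to show that the value of the game is at least $q^{-6}$.

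Suppose it is smaller, and take an optimal mixed strategy of the minimizer. Test it against $y=0$ and against the weightings concentrated on one clause. We see that, on a uniformly random pair, it fails with probability less than $q^{-6}$, and every alive clause meets its path with probability less than $q^{-6}$.

Label the vertices of the $g\times g$ grid, where $g=2q^2$, by independent uniformly random variables from $V$. For every grid edge, run the strategy independently on the labels of its ends. The edges split into four matchings of size at most $q^5$, and within a matching the outcomes are independent. By Lemma~\ref{lem:sample}(i), with probability at least $1-2g^2q^{-6}-4/q>0$, there is no failure and every alive clause meets at most $4b$ paths. The graph $J$ of Lemma~\ref{lem:sample}(ii) then contains the line graph of the grid and has a tree decomposition with bags of size at most $q^2$. Replacing each grid edge by its ends gives a tree decomposition of the grid with bags of size at most $g$. This is impossible.
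\end{proof}

If $F$ has $N$ variables, call $\rho$ \emph{balanced} if every component of $P_\rho$ has at most $N/2$ vertices.

\begin{lemma}\label{lem:split}
Every admissible formula with at least two variables has a decision tree of cost $s^{O(1)}$ all of whose leaves are balanced.
\end{lemma}
\begin{proof}
If $q\ge n$, then $s\ge n$ and we query all variables. So assume $q<n$, which gives $q\le s$. It suffices to reduce all components to at most $(1-q^{-7})N$ variables at cost $s^{O(1)}$. Indeed, there is at most one component with more than $N/2$ variables. Together with its alive clauses it forms an admissible formula, and $q^7$ repetitions on this component finish the job.

Let $\eta:=q^{-6}$. If $N<2/\eta$, we again query all variables. Otherwise, apply Lemma~\ref{lem:rounds} to the weightings of Lemma~\ref{lem:far}, with $X=V$, $K=q^8$ and $T=q^6sK$. Fix a leaf and let $d$ be the sum of its $T$ pseudometrics. Then $d\le T$, and the average of $d$ is at least $\eta T/2$. If a fraction $\beta$ of the variables lies outside some ball of radius $\eta T/8$, then the average is at most $\eta T/4+2\beta T$. Thus every such ball has at most $(1-\eta/8)N$ variables.

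We now grow balls in the manner of~\cite{LR}. Let $\Delta:=\eta T/(8q)$. Pick a remaining variable, and let $D_j$ be the set of remaining variables within distance $j\Delta$ of it. Since $2^q>n$, there is a $j<q$ with $|D_{j+1}|\le2|D_j|$. Put $D_j$ into $A$ and remove $D_{j+1}$. Repeat until at least $\eta N/16$ variables have been removed, and let $B$ be the rest. Then $|A|\ge\eta N/32$. The last step removes at most $(1-\eta/8)N$ variables, so $|B|\ge\eta N/16$. Both sizes are at least $q^{-7}N$. Moreover, $d(A,B)\ge\Delta\ge T/K$.

Apply Lemma~\ref{lem:window} to $(V,A,B)$, and then apply Lemma~\ref{lem:cut} with $m=\lceil\log n/\log s\rceil$ to the resulting $q^{13}$-thin channel. Afterwards every component misses $A$ or $B$. The total cost is $s^2q^{O(m)}$. This is $s^{O(1)}$, because $q^m\le qs\le s^2$.
\end{proof}

The proof only shows that a good tree exists, but that is enough to find one. We summarize the section as follows.

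\begin{lemma}\label{lem:compile}
There is an algorithm, independent of $n$, $b$ and $q$, that compiles every CNF formula into a decision-DNNF and runs in time $\exp(2^{O(\sqrt{\log n\log q})})$ on admissible formulas.
\end{lemma}
\begin{proof}
We use the search procedure of Ehrenfeucht and Haussler~\cite{EH}. Given $\rho$ and $a$, it looks for a tree from $\rho$ of cost at most $a$ with balanced leaves. If $\rho$ is balanced, it returns a leaf. Otherwise, if $a=0$, it fails. Otherwise it calls itself on $(\rho\cup\{\ell\},a-1)$ for the unassigned literals $\ell$, and fails if all these calls fail. After the first success it calls itself on $(\rho\cup\{\neg\ell\},a)$. If this call fails, it fails, and otherwise it joins the two trees and marks the edge for $\ell$.

Extensions of balanced assignments are balanced. So if a suitable tree exists from $\rho$, one also exists from every extension of $\rho$. By induction, the procedure succeeds whenever a suitable tree exists. A call with budget $a$ leads to at most $n$ further calls with budget $a$ and to at most $2n^2$ calls that lower the budget to $a-1$. Hence it takes time $n^{O(a+1)}$.

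Try $a=0,1,\dots$ until a tree is found, and turn its inner nodes into decision gates. At a leaf, output $0$ if a clause is falsified. Otherwise compile the components of the remaining formula recursively and join them by an $\land$-gate. Formulas with at most one variable are trivial. All components are admissible, and the recursion has depth at most $\log n$. By Lemma~\ref{lem:split}, the total time is $n^{s^{O(1)}\log n}=\exp(s^{O(1)})$.
\end{proof}

\section{Constructing Hard Formulas}

\subsection{Narrow graphs of large treewidth}

With twins, a narrow graph can carry arbitrary local constraints. We combine this with the usual grid embedding, as for example in~\cite{Grohe}.

\begin{lemma}\label{lem:embed}
Let $\mathcal G$ be hereditary and twin-closed, and let $H\in\mathcal G$ be $3$-narrow with $n$ vertices and large enough treewidth $k$. Then there is a $g=\Omega(k^{1/10})$ such that every CNF formula $\varphi$ with at most $g$ variables and at most $g$ clauses is a projection of a formula in $\mathcal G$ with $O(n)$ variables and clauses. This formula can be computed from $\varphi$ in polynomial time, given polynomial advice that depends only on $H$.
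\end{lemma}
\begin{proof}
Regard the side of degree at most $3$ as the clauses. Let $P$ be the graph on the other side in which two vertices are adjacent if they have a common neighbor in $H$. Then $\tw(P)\ge k-1$. By Theorem~\ref{thm:grid}, $P$ has a $g\times g$ grid minor with $g\ge2$. The advice consists of $H$ and a model of this minor.

Replace every vertex of $P$ by two twin variables, so that it holds a pair of bits. Along a spanning tree of the branch set of cell $(i,j)$, require that all vertices hold the same pair $(x_{ij},z_{ij})$. Require $x_{ij}=x_{i,j+1}$, so that row $i$ carries a value for the $i$-th variable of $\varphi$. Require that $z_{ij}=1$ if and only if $z_{i-1,j}=1$ or the value $x_{ij}$ of the $i$-th variable satisfies the $j$-th clause, where $z_{0j}=0$. Finally, require $z_{gj}=1$ for every clause $j$ of $\varphi$. The projection of these conditions to the bits $x_{i1}$ of the variables of $\varphi$ is $\varphi$.

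Each condition can be placed on a vertex or an edge of $P$, and thus inside the neighborhood of a clause vertex $C$ of $H$. This neighborhood holds at most six bits. Express the conditions placed at $C$ by at most $64$ clauses that each contain all these bits. The incidence graph of the result arises from $H$ by adding twins and deleting vertices.
\end{proof}

\subsection{Hardness from long clauses}\label{sct:long}

We turn to the formulas of Theorem~\ref{thm:tight}. They are built from cables that transmit many bits, but have small separators in every narrow subgraph. The recursion is reminiscent of layered wheels~\cite{SintiariTrotignon}, and layers that are used in one of two modes also appear in~\cite{BonnetChang}.

A \emph{rail vector} is a Boolean vector of even length in which entries $2i-1$ and $2i$ differ for all $i$. Exactly half of its entries are $1$. So two rail vectors with $u\le v$ are equal.

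We define formulas $W_j$ with $2^j$ input variables and $2^j$ output variables. The formula $W_1$ has four variables and says that its input is a rail vector equal to its output. Now let $m=2^j$. The formula $W_{j+1}$ consists of two \emph{stages}, where the outputs of the first are the inputs of the second. A stage consists of copies $L,R,M_0,\dots,M_m$ of $W_j$ and \emph{gadgets} $g_1,\dots,g_m$. Its inputs are those of $L$ followed by those of $M_0$. Its outputs are those of $R$ followed by those of $M_m$. The gadget $g_p$ involves the $p$-th output $x$ of $L$, the $p$-th input $x'$ of $R$, the outputs $u_1,\dots,u_m$ of $M_{p-1}$ and the inputs $v_1,\dots,v_m$ of $M_p$.

In the first stage, $x$ and $x'$ are identified, and $g_p$ has the clauses
\[\neg u_a\lor v_a\lor x,\qquad\neg u_a\lor v_a\lor\neg x\qquad(a\in[m]).\]
In the second stage, $g_p$ has new variables $e$ and $y_a,y'_a,z_a,z'_a$ for $a\in[m]$. Write $\bigvee y$ for $y_1\lor\dots\lor y_m$, and similarly for the other vectors. For all $a\in[m]$, the gadget has the following clauses.
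\begin{align*}
\text{$y$-clauses:}\quad&\textstyle\neg u_a\lor y_a\lor\bigvee z,\quad\neg y_a\lor y'_a\lor\bigvee z,\quad\neg y'_a\lor v_a\lor\bigvee z,\\
\text{$z$-clauses:}\quad&\textstyle\neg u_a\lor z_a\lor\bigvee y,\quad\neg z_a\lor z'_a\lor\bigvee y,\quad\neg z'_a\lor v_a\lor\bigvee y,\\
\text{mode clauses:}\quad&\neg y_a\lor\neg e,\quad\neg z_a\lor e.
\end{align*}
It also has the two \emph{control clauses} $\neg x\lor\bigvee z'$ and $x'\lor\bigvee y'$. The \emph{weight} of such a gadget in an assignment is the number of ones in $y,y',z,z'$. A model is \emph{tight} if every second-stage gadget, at every level, has weight equal to its own parameter $m$.

\begin{claim}\label{clm:tight}
In every model of $W_j$, every second-stage gadget has weight at least its parameter $m$. The input-output pairs of the tight models are exactly the pairs of equal rail vectors.
\end{claim}
\begin{proof}
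In every model, the inputs and outputs of all copies are rail vectors, because this holds for $W_1$. So a first-stage gadget says just that $u=v$ and $x=x'$.

Consider a second-stage gadget. If $e=0$, then $z=0$, and hence $u\le y\le y'\le v$. Thus $u=v$ and the weight is at least $m$. If it equals $m$, then $z'=0$ and so $x=0$. Symmetrically, $e=1$ gives $u=v$ and weight at least $m$, and equality forces $x'=1$. In a tight model we therefore have $x\le x'$ for every $p$, so the output of $L$ equals the input of $R$.

Conversely, let $u=v$ be a rail vector and $x=x'$. Set $e=x$. If $e=0$, let $y=y'=u$ and $z=z'=0$. If $e=1$, exchange these roles. Since $u\ne0$, this satisfies the gadget with weight $m$. The claim follows by induction on $j$.
\end{proof}

For large $d$, view the rail vectors of length $2^d$ as encodings of $2^{d-1}$ bits. Take a code from Theorem~\ref{thm:codes} with $\lfloor2^{d-1}/33\rfloor$ checks. Reserve one bit for each coordinate and one for each check. The formula $F_d$ is a chain of copies of $W_d$, with one \emph{addition step} between consecutive copies for each nonzero entry of the parity-check matrix. The step adds the coordinate bit to the check bit modulo $2$. It uses constantly many clauses on the eight variables concerned, and identifies all other outputs with the corresponding inputs. There are at most $4^d$ steps.

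If $n_j$ is the number of vertices of $W_j$, then $2^jn_j\le n_{j+1}\le2(2^j+3)n_j+O(4^j)$. So $F_d$ has $2^{\Theta(d^2)}$ variables and clauses.

We now bound the treewidth of narrow subgraphs. It suffices to consider connected ones. So fix an induced subgraph $H$ of the incidence graph of $F_d$ in which all variables or all clauses have degree at most $c$. From here on, copies, stages and gadgets are understood to be restricted to $H$.

\begin{claim}\label{clm:cuts}
Every copy $W$ of $W_j$ has a set $Z(W)$ of at most $4cj$ vertices that meets all paths in $W$ from an input to an output.
\end{claim}
\begin{proof}
For $j=1$, take the inputs. For the induction step, it suffices to separate the inputs of one stage from its outputs.

If the variables have degree at most $c$, we use the first stage. If $H$ contains no output of $L$, then $Z(M_0)$ suffices. Otherwise, let $g_p$ be the first gadget whose variable $x$ is in $H$. It has at most $c$ clauses in $H$. Delete them and $Z(L)$. Now the inputs of $L$ reach no output of $L$, and the inputs of $M_0$ reach only $M_0,\dots,M_{p-1}$ and the clauses between these copies.

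If the clauses have degree at most $c$, we use the second stage. Call a gadget \emph{linked} if $H$ contains its clause $\neg x\lor\bigvee z'$ and one of its $z$-clauses, or its clause $x'\lor\bigvee y'$ and one of its $y$-clauses. Inside a gadget that is not linked, $x$ and $x'$ are connected neither to each other nor to $u$ or $v$. So if no gadget is linked, $Z(M_0)$ suffices. Otherwise let $g_p$ be the first linked gadget, by symmetry of the first kind. Then $H$ contains at most $c$ of its variables $z'_a$ and at most $c$ of its variables $y_a$. Delete these and $e$. If $H$ contains a $y$-clause of $g_p$, also delete the at most $c$ variables $z_a$. Inside $g_p$, the variables $u_a$ now reach none of $v$, $x$, $x'$. Together with $Z(L)$, these at most $3c+1\le4c$ vertices separate the stage as before.
\end{proof}

We call $Z(W)$ the \emph{cut} of $W$. Let $\In(W)$ and $\Out(W)$ be the sets of vertices reachable in $W-Z(W)$ from the inputs and from the outputs, respectively. To combine the cuts we use a general observation.

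\begin{claim}\label{clm:regions}
Let vertex sets $S_t$ of a graph $J$ be indexed by the nodes of a rooted tree in which each node has at most two children. Suppose that the set at the root is $V(J)$ and that $|N(S_t)|\le f$ for all $t$. Let $S_t^-$ be $S_t$ without the sets at the children of $t$. Then $\tw(J)\le3f+\max_t\tw(J[S_t^-])$.
\end{claim}
\begin{proof}
Take a bramble of order $\tw(J)+1$. Choose $t$ such that $S_t$ contains one of its elements, but no set at a child of $t$ does. Let $Z$ be the union of the neighborhoods of these at most three sets. Every element that avoids $Z$ is connected and touches an element inside $S_t$, so it lies in $S_t$. It also avoids the sets at the children, since otherwise it would lie in one of them. These elements form a bramble in $J[S_t^-]$ of order at least $\tw(J)+1-3f$.
\end{proof}

\begin{claim}\label{clm:tw}
$\tw(H)=O(cd^2)$.
\end{claim}
\begin{proof}
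A \emph{joint of level $j$} consists of two consecutive copies of $W_j$ and, for each index $a$, a possibly empty \emph{connector} of at most $12$ vertices. The connector is attached only to the $a$-th output of the first copy and the $a$-th input of the second, which may coincide. Let $\tau_j$ be the largest treewidth of a subgraph of $H$ contained in a copy of $W_j$ or in a joint of level $j$. Then $\tau_1=O(1)$.

Every gadget can be \emph{dissolved} into connectors between $M_{p-1}$ and $M_p$ by deleting at most $2c+3$ vertices. In the first stage, delete $x$. In the second, the $y$-clauses and the variables $z_a$ form a biclique in $H$. So one of these two sets has size at most $c$, and we delete it. We do the same for the $z$-clauses and the variables $y_a$. Finally, we delete $e$ and the control clauses.

We first show that a stage of $W_{j+1}$ has treewidth at most $\tau_j+O(cj)$. Let $I\subseteq[2^j]$ be a dyadic interval of length $2^i\ge2$, with first element $p$ and last element $p'$. The outputs of $L$ with index in $I$ are the outputs of a copy $L_I$ of $W_i$ inside $L$. Likewise, the inputs of $R$ with index in $I$ are the inputs of a copy $R_I$. Let $S_I$ be the union of
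\[\Out(L_I),\quad\In(R_I),\quad\Out(M_{p-1}),\quad g_p,M_p,g_{p+1},\dots,M_{p'-1},g_{p'},\quad\In(M_{p'}),\]
without the cuts of $L_I$, $R_I$, $M_{p-1}$ and $M_{p'}$. Then $N(S_I)$ lies in these four cuts. Apply Claim~\ref{clm:regions} to the tree of dyadic intervals, with an additional root for the whole stage. At an inner node $t$, delete the cuts belonging to its children from $S_t^-$. No variable or clause of a gadget remains, so every component lies in a single copy of $W_j$. At a leaf $I$, delete the constant-size copies $L_I$ and $R_I$, dissolve the two gadgets, and delete the cut of the copy between them. Then every component lies in a joint of level $j$. In both cases we have deleted $O(cj)$ vertices, which gives the bound for a stage.

A joint of level $j+1$ consists of four stages in series and its connectors. In each stage, delete the cuts of $L$, $R$, $M_0$ and $M_m$. A component that contains a connector vertex, or an input or output of a stage, now lies in a copy of $W_j$ or a joint of level $j$. Every other component lies in one stage. The same applies to a single copy of $W_{j+1}$. Hence $\tau_{j+1}\le\tau_j+O(cj)$, and $\tau_d=O(cd^2)$.

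Finally, apply Claim~\ref{clm:regions} to the intervals obtained by repeatedly halving the sequence of addition steps. The set for an interval extends from $\Out$ of the copy before it to $\In$ of the copy after it, without the cuts of these two copies. As above, at an inner node we are left with parts of single copies once the cuts are deleted. At a leaf, deleting the constantly many clauses of the step leaves part of a joint of level $d$. So $\tw(H)\le\tau_d+O(cd)$.
\end{proof}

The outcome of this subsection is the following.

\begin{lemma}\label{lem:cable}
The formula $F_d$ has $2^{\Theta(d^2)}$ variables and clauses. Its incidence graph $G$ satisfies $\tw_c(G)=O(cd^2)$ for all $c\ge1$, and every DNNF for it has size $2^{\Omega(2^d)}$.
\end{lemma}
\begin{proof}
Only the last statement is left. By Claim~\ref{clm:tight}, the tight models are the models with one particular total weight. So a DNNF for $F_d$ gives a DNNF for the tight models that is larger by a factor of at most $2^{O(d^2)}$. Fix the check bits to $0$ at both ends of the chain, and project to the coordinate bits at its start. By Claim~\ref{clm:tight}, the result computes the characteristic function of the code. Now apply Theorem~\ref{thm:codes}.
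\end{proof}

\section{Completing the Proofs}

Condition (H1) involves clauses of length $8b$, whereas Theorem~\ref{thm:main} only mentions $3$-narrow graphs. We close this gap by using Lemma~\ref{lem:split} once more, with the roles of variables and clauses exchanged.

\begin{lemma}\label{lem:three}
Let $\mathcal G$ be a hereditary class of bipartite graphs whose $3$-narrow members have treewidth $n^{o(1)}$. Then, for every fixed $c$, so do its $c$-narrow members.
\end{lemma}
\begin{proof}
By Theorem~\ref{thm:korhonen}, the members of $\mathcal G$ of any fixed maximum degree have treewidth $n^{o(1)}$.

Fix $b$. Let $H\in\mathcal G$ be $c$-narrow with $n$ vertices, and let $q=\lceil n^{1/b}\rceil$. View $H$ as the incidence graph of a monotone formula whose \emph{variables} have degree at most $c$. The subgraphs in (H1) then have maximum degree at most $\max\{c,8b\}$, and those in (H2) are $3$-narrow. So for large $n$, \eqref{eq:q} holds and the formula is admissible.

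Lemma~\ref{lem:split} gives a tree of cost at most $r=n^{O(1/\sqrt b)}$ with balanced leaves. By always following the marked edge, we reach a leaf that assigns at most $r$ variables. Delete these variables from $H$, along with the at most $cr$ clauses containing them. All remaining clauses are alive, so every remaining component has at most half of the variables. The components are admissible as well, and those with at most one variable are forests. By recursion, $\tw(H)\le(c+1)r\lceil\log n\rceil+1$. Since $b$ was arbitrary, the lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For (a), fix $b$ and let $q=\lceil n^{1/b}\rceil$. By Lemma~\ref{lem:three}, for large $n$ every formula in $\mathcal G$ with $n$ vertices is admissible. So the algorithm of Lemma~\ref{lem:compile} takes time $\exp(n^{O(1/\sqrt b)})$. The algorithm does not depend on $b$, and hence its running time is $2^{n^{o(1)}}$.

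For (b), there are a $\delta>0$ and infinitely many $3$-narrow graphs in $\mathcal G$ with treewidth at least $n^\delta$. For each large one, Lemma~\ref{lem:embed} applies with $g=\Omega(n^{\delta/10})$. By introducing variables for partial sums, we can write a code from Theorem~\ref{thm:codes} as a projection of a formula with $O(m^2)$ variables and clauses. Choose $m=\Theta(\sqrt g)$ and embed this formula. We obtain a formula in $\mathcal G$ with $O(n)$ vertices whose DNNF size is $2^{\Omega(n^{\delta/20})}$. So any $\varepsilon<\delta/20$ works.

Finally, suppose that satisfiability in $\mathcal G$ can be decided in time $2^{n^{o(1)}}$. Compose this algorithm with the reduction of Lemma~\ref{lem:embed} and hard-wire the advice. For infinitely many $g$, this gives circuits of size $2^{g^{o(1)}}$ for the problem in $(*)$, contrary to that hypothesis.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
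With $b=\lceil\log n\rceil$ and $q=\max\{k,64,8b\}$, \eqref{eq:q} holds and $F$ is admissible. Apply Lemma~\ref{lem:compile}.
\end{proof}

Theorem~\ref{thm:tight} follows from Lemma~\ref{lem:cable}, since $d=\Theta(\sqrt{\log n})$.

\section{Consequences for Model Counting}

The circuits of Lemma~\ref{lem:compile} are built by branching on variables and splitting into components. These are the basic operations of model counters based on exhaustive DPLL~\cite{HuangDarwiche}, and we do not even need caching. Thus, on hereditary twin-closed classes, this weak form of search reaches the bound $2^{n^{o(1)}}$ whenever arbitrary DNNF do. Under $(*)$, it does so whenever any algorithm for SAT does. In particular, SAT and \#SAT are then solvable in time $2^{n^{o(1)}}$ on exactly the same classes of this kind.

Theorem~\ref{thm:main}(a) also turns purely qualitative results of graph theory into algorithms. A $3$-narrow graph has no $K_{4,4}$ subgraph. So if the $K_{4,4}$-free members of a hereditary class have bounded treewidth, with any bound at all, then we can count models on the whole class in time $2^{n^{o(1)}}$. For example, for every fixed $\ell$, graphs with no $K_{4,4}$ subgraph and no induced cycle longer than $\ell$ have bounded treewidth~\cite{Weissauer}. Hence the bound holds for all formulas whose incidence graph has no induced cycle longer than $\ell$. The case $\ell=4$ is that of $\beta$-acyclic formulas, where polynomial time is known~\cite{Capelli}.

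\section{Conclusion}

For hereditary twin-closed classes of incidence graphs, compilation in time $2^{n^{o(1)}}$ is possible exactly when the 3-CNF formulas of the class have treewidth $n^{o(1)}$. At this scale, density and long clauses create no hardness of their own. By Theorem~\ref{thm:tight}, they do create hardness at the quasi-polynomial scale.

Our results do not say which classes have circuits of polynomial or quasi-polynomial size. Nor do they cover restrictions that distinguish variables from clauses, such as classes of hypergraphs, because our upper bound uses both (H1) and (H2). We do not know whether a subexponential bound follows from (H1) alone.

\end{document}
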